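# The price of unknown unit roots in second derivative segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second derivative segmentation looks for breaks in the mean of twice differenced data. It owes its superconsistency to two moving average unit roots that are known in advance. This paper determines how much is lost when they are not known. The signal is a step function with a fixed number of breaks, and the noise is $q$ times differenced Gaussian white noise, but p-values must be valid for every Gaussian noise of given ARMA orders. Let $S\to\infty$ be a suitably normalized squared signal-to-noise ratio, with jumps that are bounded relative to the noise. If the covariance is known, the evidence $-\log(\text{p-value})$ against a model with too few breaks is of order $S$. Over moving averages of a fixed order $r\ge q$, and for shrinking jumps, the best possible evidence is asymptotically $(2q+1)(4S)^{1/(2q+1)}/8$. For $r=q$ an exact formula also covers jumps that do not shrink. Over ARMA models of orders at least $(1,q+1)$, the evidence falls to an explicit multiple of $S^{1/(2q+2)}$. A third sharp bound concerns testing the location of a single break against nearby locations. One construction, which does not use $q$, attains all three bounds.

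**AMS subject classifications:** Primary 62M10; secondary 62F05, 62G08.

**Keywords and phrases:** Bahadur slope, break point detection, moving average unit root, Routh continued fraction, superconsistency.

## 1. Introduction

Aue, Lee and Wang (2012) choose local bandwidths by splitting a regression curve into pieces of nearly constant second derivative. They difference the data twice and fit a step function by generalized least squares. The differenced errors form a moving average with a double unit root, so the fitted levels have variance of order $n^{-5}$ instead of $n^{-1}$. Those authors stress that the roots must be known, and point to the pile-up of estimated roots described by Anderson and Takemura (1986). We ask how far superconsistent segmentation can be extended to unknown roots, by any method.

Several literatures bear on this question. Adenstedt (1974) found the variance of the best linear estimator of a mean under a spectral zero; Ginovyan (2026) gives a recent account. Davis and Dunsmuir (1996) and Davis and Song (2011) derive likelihood limits for moving average roots within $O(1/n)$ of unity. The latter paper, which is the closest to ours, shows that a mean can still be estimated at the rate $n^{-3/2}$ when one unit root is estimated. Pötscher and Preinerstorfer (2018) determine when the size of a regression test can be controlled over a class of stationary errors. Zheng, Eckley and Fearnhead (2019) and Yu, Chatterjee and Xu (2020) treat breaks in slopes and polynomials under independent errors. None of these results says how small an error probability is attainable, and it is this probability that governs strong consistency and simultaneous inference.

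We find that the rate of detection survives, but the error probabilities change radically. Take Gaussian errors of fixed variance and an equally spaced design. With known roots, the p-value against too few breaks in the second derivative can be as small as $e^{-cn}$. If it must be valid for all MA(2) errors in the differenced data, the best value is $e^{-c'n^{1/5}}$. For ARMA(1,3) errors it is $e^{-c''n^{1/6}}$. We identify $c'$ and $c''$, and show that they are unchanged by any fixed increase of the orders within the two families.

The bound on a p-value by a Kullback–Leibler divergence is classical (Raghavachari, 1970; Bahadur, 1971), and Taniguchi and Kakizawa (2000) describe large deviation theory for fixed Gaussian spectra. Here the spectrum vanishes and the least favorable noise may depend on $n$. The work lies in finding that noise, which we do with Routh's continued fraction, and in attaining the bound uniformly over a class that includes roots on the unit circle.

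Section 2 constructs the p-value and Section 3 states the theorems. Section 4 translates them to the regression problem, and Section 5 lists their limitations. Proofs are collected in two appendices.

## 2. The proposed method

### 2.1. Background

We observe
$$z_t=g_t+\eta_t,\qquad t=1,\dots,n,$$
and say that $g$ has a break at $\tau$ if $g_{\tau+1}\ne g_\tau$. Spectral densities are normalized so that white noise of unit variance has density one. The class $\mathcal C(p,r)$ consists of the centered stationary Gaussian noises with density
$$f(\omega)=f_1(\omega)/|\phi(e^{i\omega})|^2 .$$
Here $f_1\not\equiv0$ is a nonnegative cosine polynomial of degree at most $r$, and $\phi$ is a real polynomial of degree at most $p$ with no zero in the closed unit disc. Thus $\mathcal C(0,r)$ is the class of moving averages of order at most $r$. The orders $p\ge0$ and $r\ge1$ are fixed.

We consider two null hypotheses:

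- $H_k$: the mean has at most $k$ breaks;
- $H(\tau')$: the mean has no break except possibly at $\tau'$. Here we put $k=1$.

Each specifies a family of admissible break sets $\mathcal T$. A p-value $\hat\alpha$ is *valid* if $P(\hat\alpha\le\alpha)\le\alpha$ for all $\alpha$, all null means and all noises in $\mathcal C(p,r)$.

### 2.2. Independent frequency bands

Put $N=n+r$ and pad $z$ with zeros. Vectors in $\mathbb R^N$ are extended by $x_{t+N}=-x_t$, and
$$\hat x_j=N^{-1/2}\sum_{t=1}^Nx_te^{i\omega_jt},\qquad \omega_j=(2j+1)\pi/N\in(-\pi,\pi].$$
The backshift $L$ multiplies $\hat x_j$ by $e^{i\omega_j}$. Write $e_t$ for the unit vectors. The step $s_\tau=(1-L)^{-1}e_{\tau+1}$ equals $-1/2$ up to time $\tau$ and $1/2$ afterwards.

Let $\tilde\eta^f$ be the centered Gaussian vector whose covariance operator multiplies $\hat x_j$ by $f(\omega_j)$. If $f$ is a cosine polynomial of degree at most $r$, the first $n$ coordinates of $\tilde\eta^f$ have the law of the moving average with density $f$. This version of circulant embedding holds because $\sum_je^{i\omega_jt}=0$ for $0<|t|<N$.

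Fix $\mathcal T$, $\phi$ and $f_1$. With indices modulo $N$, define
$$\chi(\zeta)=(1-\zeta)\phi(\zeta),\qquad \mathcal D=\{1-r,\dots,p+1\}\cup\bigcup_{\tau\in\mathcal T}\{\tau+1,\dots,\tau+p+1\},$$
$$W=\{x\in\mathbb R^N:\ \chi(L)x\text{ vanishes outside }\mathcal D\}.$$
The projection of $x$ on $W^\perp$ is determined by the values $(\chi(L)x)_t$ for $t\notin\mathcal D$. These involve only $x_1,\dots,x_n$, and they vanish for a mean whose breaks lie in $\mathcal T$. Moreover, $\phi(L)$ turns the noise into a moving average of order at most $r$. Under the null model $(\mathcal T,f)$, the projections of $z$ and $\tilde\eta^f$ on $W^\perp$ therefore have the same law.

Take integers $K\ge2$ and $\ell\ge1$ with $(K+1)\ell\le N/2$. Take also a set $\mathcal A$ of at most $K$ candidate breaks from
$$\{\lfloor in/\ell^2\rfloor:1\le i\le\ell^2\}\cup(\mathcal T+1),$$
and let $V$ be the span of $s_\tau$, $\tau\in\mathcal A$.

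For $b=0,\dots,K$, band $b$ is the interval $\Omega_b=[2\pi b\ell/N,\,2\pi(b+1)\ell/N]$. Let $\mathcal B_b$ be the $2\ell$-dimensional space spanned by the sines and cosines with $\omega_j\in\Omega_b$. We write $\Pi_b$ for the projection on $\mathcal B_b$, and $\Pi_Y$ for the projection on any other subspace $Y$. Put
$$E_b=\mathcal B_b\cap W^\perp,\qquad E_b'=E_b\cap V^\perp,\qquad n_b=\dim E_b .$$
The statistics we use are
$$X_0=\|\Pi_{E_0}z\|^2,\qquad R_b=\|\Pi_{E_b'}z\|^2,\qquad X_b=\|\Pi_{E_b}z\|^2-R_b\quad(b\ge1).$$

Let $m_b$ and $M_b$ be the minimum and maximum of $f$ on $\Omega_b$. Under the null model the vectors $\Pi_{E_b}z$ are independent and centered Gaussian. The covariance of $\Pi_{E_b}z$ on $E_b$ has its eigenvalues in $[m_b,M_b]$.

### 2.3. Summary

The p-value is obtained in three steps.

1. For the lowest band, set
$$\Lambda_0=(1-1/K)\frac{X_0}{2M_0}-\ell\log K .$$

2. For $1\le b<K$, predict the noise level from the next band by $v_b=R_{b+1}/(2\ell)$, and set
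$$\Lambda_b=\frac{n_b}2\log\frac{m_b}{v_b}-K\log\ell-\frac{R_b+X_b/\ell^2}{2v_b}+\frac{R_b+X_b}{2M_b}.\tag{1}$$
If $m_bv_b=0$, set $\Lambda_b=-\infty$.

3. Report $\hat\alpha^*=\min(1,e^{-\Psi})$, where
$$\Psi=\inf_{\mathcal T,\phi,f_1}\ \max_{K,\ell,\mathcal A}\Big[\sum_{b=0}^{K-1}\max(\Lambda_b,0)-\log\{4^K\ell^2(\ell^2+k+1)^K\}\Big].\tag{2}$$

Fitting the numerator of a likelihood ratio on independent data, as in step 2, follows Wasserman, Ramdas and Balakrishnan (2020).

**Proposition 2.1.** *The p-value $\hat\alpha^*$ is valid for every $n$.*

## 3. Theoretical properties

Under the true law $Q_n$, the noise is
$$\eta_t=\sigma(1-L)^q\epsilon_t,\qquad \epsilon_t\text{ iid }N(0,1),$$
where $1\le q\le r$ and $\sigma>0$ may depend on $n$. We call $\mathcal E_n\to\infty$ the *optimal exponent* if both of the following hold:

- every sequence of valid p-values satisfies $Q_n\{-\log\hat\alpha\ge(1+\varepsilon)\mathcal E_n\}\to0$ for all $\varepsilon>0$;
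- $-\log\hat\alpha^*/\mathcal E_n\to1$ in $Q_n$-probability.

For the hypothesis $H_k$, let $\gamma$ be a fixed left-continuous step function on $[0,1]$ with $B>k$ nonzero jumps $\gamma_1,\dots,\gamma_B$ in $(0,1)$. We assume
$$g_t=\sigma\delta_n\gamma(t/n),\qquad 0<\delta_n=O(1),\qquad S_n=n^{2q+1}\delta_n^2\to\infty.\tag{3}$$
Define
$$I_q(\delta)=\frac12\log\min_{0<x<1}\Big\{\frac1{(1-x)^q}+\frac{\delta^2}{(2x)^{2q}}\Big\}.$$

**Theorem 3.1.** *Assume (3), with $\gamma$ scaled to have $L^2$ distance one from the step functions with at most $k$ jumps. Suppose that $r=q$, or that $r\ge q$ and $\delta_n\to0$. Then the optimal exponent for $H_k$ over $\mathcal C(0,r)$ is $nI_q(\delta_n)$. If $\delta_n\to0$, then*
$$nI_q(\delta_n)\sim\frac{2q+1}8\,(4S_n)^{1/(2q+1)} .$$

The next result concerns the location of a break.

**Theorem 3.2.** *Let $g$ have one break, of size $\sigma\delta_n$, at $\tau_n$, where $\tau_n/n$ converges to a point of $(0,1)$. Let $d_n=|\tau_n-\tau_n'|$ and assume that*
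$$S_n'=n^{2q-1}\delta_n^2d_n^2\to\infty,\qquad \delta_n^2d_n^{2q+2}/n\to0 .$$
*For every $r\ge q$, the optimal exponent for $H(\tau_n')$ over $\mathcal C(0,r)$ is*
$$\frac{(S_n')^{1/(2q)}}{2\sin\{\pi/(2q)\}}.$$

One spare pair of autoregressive and moving average parameters changes both the order in Theorem 3.1 and the feature of the signal that matters.

**Theorem 3.3.** *Assume (3), with $\gamma$ scaled so that the $B-k$ smallest of the numbers $\gamma_i^2$ sum to one. For all $p\ge1$ and $r\ge q+1$, the optimal exponent for $H_k$ over $\mathcal C(p,r)$ is*
$$\frac{S_n^{1/(2q+2)}}{2\sin\{\pi/(2q+2)\}}.$$

For comparison, if the covariance is known, the best evidence is of order $S_n$ for $H_k$ and $S_n'$ for $H(\tau_n')$. The upper bounds follow from (6) below with $f=f_0$. They are attained, up to constants, by a contrast with smooth weights that is supported around a break and annihilates the null means. Such a contrast has variance $O(\sigma^2n^{1-2q})$, and mean of order $\sigma n\delta_n$ or $\sigma d_n\delta_n$, respectively.

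All three optimal exponents diverge together with these benchmarks. At a fixed significance level, jumps much larger than $\sigma n^{-q-1/2}$ are thus detected without knowledge of the roots. The loss appears as the level decreases.

The least favorable noises are different in the three theorems. In Theorem 3.2 a little white noise is added to $\eta$. In Theorem 3.3 a nearly integrated autoregression is added, an instance of the confusion between breaks and stochastic trends discussed by Perron (1989). In Theorem 3.1 all $q$ roots move, to the configuration found in Appendix A.

## 4. Consequences for second derivative segmentation

Let a curve $\mu$ with piecewise constant $\mu''$ be observed at spacing $1/n$, with iid $N(0,\sigma_0^2)$ errors. As in Aue, Lee and Wang (2012), we model the second divided differences by a step function, leaving out the transitional values at the breaks. This is the model of Section 3 with $q=2$ and $\sigma=n^2\sigma_0$. Requiring validity over $\mathcal C(0,2)$ protects against faint once or twice integrated components in the regression errors.

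Let $\Delta$ be the $L^2$ distance from $\mu''$ to the step functions with at most $k$ jumps. Let $\Gamma^2$ be the sum of its $B-k$ smallest squared jumps. The consistency theorem of Aue, Lee and Wang takes $\sigma_0$ of order $n^{-2}$. In that regime the optimal exponent over $\mathcal C(0,2)$ is $nI_2\{\Delta/(n^2\sigma_0)\}$. For fixed $\sigma_0$ the exponents are as follows.

| Noise class for the differenced data | Evidence against $H_k$ |
|---|---|
| known covariance | of order $n$ |
| $\mathcal C(0,r)$, $r\ge2$ | $\frac58(4n\Delta^2/\sigma_0^2)^{1/5}$ |
| $\mathcal C(p,r)$, $p\ge1$, $r\ge3$ | $(n\Gamma^2/\sigma_0^2)^{1/6}$ |

These bounds restrict every rule for choosing the number of breaks. Call an estimator $\hat B$ *$\alpha$-safe* if it overestimates this number with probability at most $\alpha$, for every mean and every noise in the class.

**Corollary 4.1.** *In the setting of Theorem 3.1 or 3.3, let $\mathcal E_n$ be the exponent for $k=B-1$. Let $\alpha_n\to0$ and $\varepsilon>0$.*

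*(i) If $\log(1/\alpha_n)\ge(1+\varepsilon)\mathcal E_n$, every $\alpha_n$-safe estimator has $Q_n(\hat B<B)\to1$.*

*(ii) If $\log(1/\alpha_n)\le(1-\varepsilon)\mathcal E_n$, some $\alpha_n$-safe estimator has $Q_n(\hat B=B)\to1$.*

*Proof.* For (i), the variable equal to $\alpha_n$ when $\hat B\ge B$, and to one otherwise, is a valid p-value for $H_{B-1}$. For (ii), take the smallest $k$ for which $\hat\alpha^*>\alpha_n$, and note that the exponents are nonincreasing in $k$. □

For $\alpha_n=n^{-c}$ and the class $\mathcal C(0,2)$, the critical noise level is therefore
$$\sigma_0=2\Delta\sqrt n\,\Big(\frac5{8c\log n}\Big)^{5/2}.$$
With a known covariance it is of order $(n/\log n)^{1/2}$. The price of the unknown roots is a factor of order $\log^2n$.

Now let $\mu''$ have a single jump of size $\Gamma>0$, keep $\sigma_0$ fixed, and let $1\ll\log(1/\alpha_n)\ll n^{1/6}$. Theorem 3.2 gives the critical distance
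$$\frac{2\sigma_0\log^2(1/\alpha_n)}{\Gamma\sqrt n}.$$
Consider confidence sets for the break with coverage $1-\alpha_n$ over $\mathcal C(0,2)$. With probability tending to one, every such set contains a given design point at $1-\varepsilon$ times this distance from the break. The set obtained by inverting $\hat\alpha^*$ excludes a given point at $1+\varepsilon$ times this distance, again with probability tending to one.

## 5. Concluding remarks

Superconsistent detection of breaks extends to unknown unit roots, and Theorems 3.1–3.3 give the exact first order limits of this extension. They assume Gaussian noise, equal spacing, and fixed orders and numbers of breaks. Theorem 3.2 concerns one false location at a time and does not bound the diameter of a confidence set. The p-value $\hat\alpha^*$ serves to show that the bounds are sharp. We make no claim about its computational cost or its power in small samples.

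## Appendix A: Derivation of $I_q$

Write $\psi(x)=x-1-\log x$ and $c_q^*=(2q+1)4^{1/(2q+1)}/8$.

**Lemma A.1.** *(a) Let $\delta>0$. Over nonnegative cosine polynomials $F$ of degree at most $q$, the minimum of*
$$\frac1{2\pi}\int_0^\pi\psi\Big(\frac{|1-e^{iu}|^{2q}}{F(u)}\Big)du+\frac{\delta^2}{2F(0)}$$
*is $I_q(\delta)$. It is attained by a strictly positive $F$.*

*(b) Over nonnegative even polynomials $F$, the minimum of*
$$\frac1{2\pi}\int_0^\infty\psi\Big(\frac{u^{2q}}{F(u)}\Big)du+\frac1{2F(0)}$$
*is $c_q^*$. It is attained by a strictly positive monic $F$ of degree $2q$.*

Evaluating such integrals through Routh's algorithm is a technique from control theory (Åström, 1970, Ch. 5). Part (b) is a form of the classical problem of minimizing the integrated squared error of a step response (Graham and Lathrop, 1953). We prove both parts together.

*Proof.* We use the Routh–Hurwitz criterion in the form of Wall (1945). Let $A$ be a real polynomial of degree $q$. Its zeros all lie in $\operatorname{Re}s<0$ if and only if its part with the parity of $q$, divided by its other part, equals
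$$c_qs+1/(c_{q-1}s+\dots+1/(c_1s))\qquad\text{with all }c_i>0 .$$
If $A(0)=1$, the two parts are then the continuants of $(c_1s,\dots,c_qs)$ and $(c_1s,\dots,c_{q-1}s)$. Their sum is the continuant of $(c_1s,\dots,c_{q-1}s,c_qs+1)$. Equivalently,
$$A=\frac1{Z_1\cdots Z_q},\qquad Z_{q+1}=1,\qquad Z_i(s)=\frac1{c_is+Z_{i+1}(s)}.\tag{4}$$
The leading coefficient of $A$ is $\prod c_i$, and $Z_1$ is bounded and analytic on $\operatorname{Re}s\ge0$. On the imaginary axis $\operatorname{Re}Z_i=|Z_i|^2\operatorname{Re}Z_{i+1}$. Hence, on that axis,
$$\operatorname{Re}Z_1=|A|^{-2}.\tag{5}$$

(a) The functional is infinite unless $F>0$ on $[0,\pi]$. By the Fejér–Riesz theorem we may then write $F(u)=v|\theta(e^{iu})|^2$, where $\theta(0)=1$ and $\theta$ has no zero in the closed unit disc. Under the substitution $s=(1+\zeta)/(1-\zeta)$, these $\theta$ correspond one to one to the polynomials (4), through
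$$\theta(\zeta)/(1-\zeta)^q=A(s)/A(1).$$

Put $x_i=c_iZ_i(1)$. By (4), $1-x_i=Z_i(1)Z_{i+1}(1)$. Solving these equations downwards from $i=q$ shows that $(x_1,\dots,x_q)$ ranges over all of $(0,1)^q$. Comparing leading coefficients gives $\theta(1)=\prod(2x_i)$. By (5) and the mean value property,
$$\frac1\pi\int_0^\pi\frac{|1-e^{iu}|^{2q}}{|\theta(e^{iu})|^2}\,du=A(1)^2Z_1(1)=\prod(1-x_i)^{-1}.$$
Both $\log|\theta(e^{iu})|$ and $\log|1-e^{iu}|$ integrate to zero. Minimizing over $v$ therefore leaves
$$\tfrac12\log\Big\{\prod(1-x_i)^{-1}+\delta^2\prod(2x_i)^{-2}\Big\}.$$
If $x$ is the geometric mean of the $x_i$, two applications of the arithmetic–geometric mean inequality give $\prod(1-x_i)\le(1-x)^q$. Equality holds when all $x_i$ agree. This proves (a).

(b) The functional is infinite unless $F$ is positive and monic of degree $2q$. By spectral factorization, such $F$ are exactly the functions $u^{2q}|A(i/u)|^2$ with $A$ as in (4). In particular $F(0)=\prod c_i^2$.

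Let $H=Z_1-1+2\log A$. This function is analytic on $\operatorname{Re}s\ge0$, grows logarithmically and vanishes at zero. By (5), $\operatorname{Re}H(iy)=\psi(|A(iy)|^{-2})\ge0$. Divide Poisson's formula for $H(s)$ by $s$ and let $s\downarrow0$. This gives
$$\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}H(iy)}{y^2}\,dy=H'(0)=-\sum_{i=1}^q\{Z_i'(0)+Z_{i+1}'(0)\}=\sum_{i=1}^qc_i .$$
With $u=1/y$, the functional becomes $\frac14\sum c_i+\frac12\prod c_i^{-2}$. Its minimum is $c_q^*$, attained when every $c_i=4^{1/(2q+1)}$. □

As $\delta\to0$, the minimizing $x$ in the definition of $I_q$ tends to zero. Consequently
$$I_q(\delta)\sim\tfrac12\min_{x>0}\{qx+\delta^2(2x)^{-2q}\}=c_q^*\delta^{2/(2q+1)},$$
which is the last assertion of Theorem 3.1.

## Appendix B: Proofs of the main results

### B.1. Validity and notation

*Proof of Proposition 2.1.* Evaluate (2) at the true null model, and fix $K,\ell,\mathcal A$. Since $X_0/M_0$ is stochastically smaller than $\chi^2_{2\ell}$, we have $Ee^{\Lambda_0}\le1$.

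Let $b\ge1$ and $m_bv_b>0$. The null density of $\Pi_{E_b}z$ is at most
$$(2\pi m_b)^{-n_b/2}\exp\{-(R_b+X_b)/(2M_b)\}.$$
Consider the centered Gaussian density with variance $v_b$ on $E_b'$ and variance $\ell^2v_b$ on $E_b\ominus E_b'$. The latter space has dimension at most $K$, so $e^{\Lambda_b}$ is at most the ratio of this density to the null density. Hence $e^{\Lambda_b}$ has conditional mean at most one, given the higher bands.

Since $e^{\max(\Lambda,0)}\le1+e^\Lambda$, successive conditioning gives $E\exp\{\sum_b\max(\Lambda_b,0)\}\le2^K$. There are at most $(\ell^2+k+1)^K$ sets $\mathcal A$. Thus
$$Ee^\Psi\le\sum_{K\ge2}\sum_{\ell\ge1}2^{-K}\ell^{-2}<1,$$
and Markov's inequality finishes the proof. □

By scale invariance we take $\sigma=1$ from now on, and we drop the index $n$ where convenient. The letter $C$ denotes constants that do not depend on $n$. The true spectral density is $f_0(\omega)=|1-e^{i\omega}|^{2q}$, and the true covariance matrix is $\Sigma_0$.

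In Theorem 3.1 we may pass to subsequences on which $\delta_n$ converges. There are then four cases, each with a frequency scale $a$ such that $na\to\infty$.

| Case | $a$ | $\kappa(u)$ | $\beta$ | $J_*$ |
|---|---|---|---|---|
| 1a: Theorem 3.1, $\delta_n\to\delta_\infty>0$ | $1$ | $0$ | $\delta_\infty^2$ | $I_q(\delta_\infty)$ |
| 1b: Theorem 3.1, $\delta_n\to0$ | $\delta^{2/(2q+1)}$ | $0$ | $1$ | $c_q^*$ |
| 2: Theorem 3.2 | $(\delta^2d^2/n)^{1/(2q)}$ | $1$ | $0$ | $1/(2\sin\frac\pi{2q})$ |
| 3: Theorem 3.3 | $(\delta^2/n)^{1/(2q+2)}$ | $u^{-2}$ | $0$ | $1/(2\sin\frac\pi{2q+2})$ |

We must show that the optimal exponent is $naJ_*$.

Let $\xi_a(u)=\{2\sin(au/2)/a\}^2$. In Case 1a put $U=(0,\pi)$ and $\xi=\xi_1$. In the other cases $a\to0$, and we put $U=(0,\infty)$ and $\xi(u)=u^2$. In Case 2 we also have $ad\to0$. Set $F_0=\xi^q$ and
$$J(F)=\frac1{2\pi}\int_U\Big\{\psi\Big(\frac{F_0}F\Big)+\frac\kappa F\Big\}du+\frac\beta{2F(0)},$$
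where the last term is omitted if $\beta=0$.

In Cases 1a and 1b, $J_*$ is the minimum of $J$ given by Lemma A.1. In Cases 2 and 3 the integrand is minimized pointwise by $F=F_0+\kappa$, where it equals $\log(1+\kappa/F_0)$. The minimum is again $J_*$, because
$$\int_0^\infty\log(1+u^{-m})\,du=\pi/\sin(\pi/m).$$

### B.2. The bound for all valid p-values

**Lemma B.1.** *Let $P_n$ be a null law with covariance $\Sigma$. Suppose that $\Sigma_0\le C\Sigma$ and that the Kullback–Leibler divergence $D=D(Q_n\|P_n)$ is at most $(1+o(1))\mathcal E_n$, where $\mathcal E_n\to\infty$. Then $Q_n\{-\log\hat\alpha\ge(1+\varepsilon)\mathcal E_n\}\to0$ for all valid $\hat\alpha$ and all $\varepsilon>0$.*

*Proof.* Let $h$ be the difference of the means, and let $\lambda_i\le C$ be the eigenvalues of $\Sigma^{-1}\Sigma_0$. Under $Q_n$ the log likelihood ratio has mean and variance
$$D=\tfrac12\sum\psi(\lambda_i)+\tfrac12h^T\Sigma^{-1}h,\qquad \tfrac12\sum(\lambda_i-1)^2+h^T\Sigma^{-1}\Sigma_0\Sigma^{-1}h .$$
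The variance is $O(D)$, since $(\lambda-1)^2\le2\max(1,\lambda)\psi(\lambda)$. For every $t$,
$$Q_n(\hat\alpha\le\alpha)\le e^t\alpha+Q_n\{\log(dQ_n/dP_n)>t\}.$$
Take $t=(1+\varepsilon/2)\mathcal E_n$ and apply Chebyshev's inequality. □

For a vector $h\in\mathbb R^N$, the divergence of the law of $h+\tilde\eta^{f_0}$ from that of $\tilde\eta^f$ is
$$\tilde D=\frac12\sum_j\Big\{\psi\Big(\frac{f_0(\omega_j)}{f(\omega_j)}\Big)+\frac{|\hat h_j|^2}{f(\omega_j)}\Big\}.\tag{6}$$
If $h$ extends the difference of the means and the null noise lies in $\mathcal C(0,r)$, taking marginals gives $D\le\tilde D$.

**Cases 1a, 1b and 2.** Write the minimizer of $J$ as $F=G\circ\xi$, where $G$ is a polynomial. Take
$$f(\omega)=a^{2q}G\{\xi_a(\omega/a)\}.$$
This is an MA($q$) density with $f_0\le Cf$ and $f(0)\le Cf$.

After division by $Na$, the first part of (6) is a Riemann sum in $u=\omega/a$ with mesh $2\pi/(Na)$. Its terms are bounded by $C(1+|\log|u||)$ for $|u|\le1$ and by $Cu^{-4}$ otherwise. It therefore converges to $(2\pi)^{-1}\int_U\psi(F_0/F)$.

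In Cases 1a and 1b, take the null mean $\delta\gamma'(t/n)$, where $\gamma'$ is a best approximation to $\gamma$ with at most $k$ jumps. One exists because the least squares error is continuous in the jump positions. Extend $h$ by zero. Then $\sum|\hat h_j|^2\sim n\delta^2$, and summation by parts gives
$$|\hat h_j|^2\le C\delta^2/(N\omega_j^2).\tag{7}$$
For each $\varepsilon>0$, the frequencies $|\omega_j|>\varepsilon a$ thus carry energy $O(\delta^2/a)=o(n\delta^2)$. The second part of (6) is consequently asymptotic to $n\delta^2/\{2f(0)\}\sim na\beta/\{2F(0)\}$.

In Case 2, the null mean has the true levels and its break at $\tau'$. Then $|\hat h_j|^2\le\delta^2d^2/N\le a^{2q}$. So the second part of (6) is at most $(1+o(1))na(2\pi)^{-1}\int_U1/F$.

In all three cases $D\le(1+o(1))naJ_*$, and Lemma B.1 applies.

**Case 3.** Let $\tau_i$ be the true breaks. Put $h=\delta\sum\gamma_is_{\tau_i}$, where the sum runs over the $B-k$ jumps of smallest modulus, and take the null mean $g-h$. The null noise is the true noise plus an independent stationary autoregression with coefficient $\rho=1-1/n$ and innovation variance $\delta^2/n$. Thus
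$$f=f_0+f_2,\qquad f_2(\omega)=\frac{\delta^2}{n|1-\rho e^{i\omega}|^2},\qquad\Sigma=\Sigma_0+\Sigma_2 .$$
This noise lies in $\mathcal C(1,q+1)$. We first show that $D\le\tilde D+O(\log^2S)$, treating the covariance and the mean separately.

For the covariance part, use the chain rule with the vector $(z_t-\rho z_{t-1})_{t\ge2}$ first and $z_1$ last. Under both centered laws that vector is a moving average of order $q+1\le r$. Its divergence is therefore at most the first part of (6). Next, the eigenvalues of $\Sigma_0$ are at least $\min_jf_0(\omega_j)\ge n^{-2q}/C$, and $\operatorname{tr}\Sigma_2\le n\delta^2$. Hence $\Sigma_0\le\Sigma\le(1+CS)\Sigma_0$, and the conditional divergence of $z_1$ is at most $\frac12\log(1+CS)$.

For the mean part, split $h=h^{(0)}+h^{(2)}$, where $\hat h^{(i)}_j=\hat h_jf_i(\omega_j)/f(\omega_j)$. Restricting vectors to their first $n$ coordinates in the quadratic forms, we have
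$$h^T\Sigma^{-1}h\le h^{(0)T}\Sigma_0^{-1}h^{(0)}+h^{(2)T}\Sigma_2^{-1}h^{(2)}\le\sum_j\frac{|\hat h_j|^2}{f(\omega_j)}+\frac{2(h^{(2)}_1)^2}{\delta^2}.$$
The second inequality uses the embedding for $\Sigma_0$, together with
$$x^T\Sigma_2^{-1}x=\frac n{\delta^2}\Big\{(1-\rho^2)x_1^2+\sum_{t=2}^n(x_t-\rho x_{t-1})^2\Big\}.$$
The bound (7) holds here too, and gives
$$|h_1^{(2)}|\le C\delta\sum_j|N\omega_j|^{-1}\min\{1,(a/\omega_j)^{2q+2}\}\le C\delta\log S .$$
This proves the comparison of $D$ with $\tilde D$.

It remains to evaluate
$$2\tilde D=\sum_j\log\Big\{1+\frac{f_2(\omega_j)}{f_0(\omega_j)}\Big\}+\sum_j\frac{|\hat h_j|^2-f_2(\omega_j)}{f(\omega_j)} .$$
We use the identity $|1-\rho e^{i\omega}|^2=\rho|1-e^{i\omega}|^2+n^{-2}$. By dominated convergence of Riemann sums, the first sum is $(2+o(1))naJ_*$. Also,
$$|\hat h_j|^2=f_2(\omega_j)\Big|\sum_m\gamma_me^{i\omega_j\tau_m}\Big|^2\{1+O(n^{-1}+(N\omega_j)^{-2})\}.$$
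The error factors contribute $O(1)$ to the second sum, and the diagonal terms cancel $f_2$ because $\sum\gamma_m^2=1$. Each cross term contributes $O(1)$ by Abel summation. Indeed, $f_2/f\le1$ decreases in $|\omega|$, and the differences $(\tau_m-\tau_{m'})/N$ stay away from the integers. Thus $D\le(1+o(1))naJ_*$, and Lemma B.1 applies.

### B.3. The band statistics

In this subsection $K\ge2$ is fixed, with $K\ge B$ in Case 3, and constants may depend on $K$. Take
$$\ell=\lfloor N/(2K+2)\rfloor\ \text{ in Case 1a},\qquad \ell=\lfloor Na/(2\pi\sqrt K)\rfloor\ \text{ otherwise},$$
and put $w=2\pi\ell/(Na)$. Then $\ell\asymp na$, and band $b$ corresponds to $u\in[bw,(b+1)w]$. We realize the true noise as the first $n$ coordinates of $\tilde\eta=\tilde\eta^{f_0}$.

Call a band $b\ge1$ *regular* for $\phi$ if no zero of $\phi$ is within $2\pi\ell/N$ of the arc $\{e^{i\omega}:\omega\in\Omega_b\}$. The number of irregular bands is bounded in terms of $p$ alone. On a regular band, consecutive values of $\chi_j=\chi(e^{i\omega_j})$ have ratio $1+O(1/\ell)$, uniformly in $\phi$.

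**Lemma B.2.** *Let band $b$ be regular for $\phi$, and let $\mathcal D'$ be a set of at most $D_0$ indices, with $D_0$ fixed. Put*
$$Y=\Pi_b\{x:\chi(L)x\text{ vanishes outside }\mathcal D'\}.$$

*(i) The supremum of $\|\Pi_Y\tilde\eta\|^2$ over all such $\phi$ and $\mathcal D'$ is $O_P(\ell^{2/3}a^{2q})$.*

*(ii) Fix $\varepsilon>0$. If $\tau$ is at distance at least $\varepsilon N$ from $\mathcal D'$ modulo $N$, and $x$ is $e_\tau$ or $s_\tau$, then $\|\Pi_Yx\|^2\le C\ell^{-1}\|\Pi_bx\|^2$.*

*Proof.* On the band, each $y\in Y$ has coefficients $\hat y_j=y_j^\circ/\chi_j$. Here $y_j^\circ$ is a linear combination of the geometric sequences $j\mapsto e^{i\omega_jt}$, $t\in\mathcal D'$.

(i) Cut the band into groups of $m=\lfloor\ell^{1/3}\rfloor$ consecutive frequencies and a shorter remainder. On every group, $(y^\circ_j)$ lies in one and the same subspace of $\mathbb C^m$, of dimension at most $D_0$. Freezing $\chi_j$ within each group changes each $\hat y_j$ by a relative amount $O(m/\ell)$.

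Let $\boldsymbol\eta_1,\boldsymbol\eta_2,\ldots\in\mathbb C^m$ be the groups of Fourier coefficients of $\tilde\eta$, and let $\boldsymbol\eta_{\rm rem}$ be the remainder. The Cauchy–Schwarz inequality gives
$$\frac{\langle y,\tilde\eta\rangle^2}{\|y\|^2}\le C\Big\{D_0\Big\|\sum_i\boldsymbol\eta_i\boldsymbol\eta_i^*\Big\|_{\rm op}+\frac{m^2}{\ell^2}\|\Pi_b\tilde\eta\|^2+\|\boldsymbol\eta_{\rm rem}\|^2\Big\}.$$
The right side does not depend on $\phi$ or $\mathcal D'$. The coefficients are independent complex Gaussians with variances $O(a^{2q})$. So the matrix has a diagonal mean of norm $O(a^{2q}\ell/m)$, and its deviation from the mean has Frobenius norm $O_P(a^{2q}\sqrt{\ell m})$. The other two terms are smaller, which proves (i).

(ii) We have $\langle y,x\rangle=2\operatorname{Re}\sum_jy_j'\nu_j$, where the sum runs over the band and
$$y_j'=\overline{y^\circ_j}\,e^{i\omega_j\tau},\qquad \nu_j=\hat x_je^{-i\omega_j\tau}/\overline{\chi_j}.$$
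Consecutive values of $\nu_j$ have ratio $1+O(1/\ell)$. The sequence $y'$ is a combination of geometric sequences whose ratios $\zeta_t=e^{2\pi i(\tau-t)/N}$ stay away from one.

The polynomial $1-\prod_t(\zeta-\zeta_t)/(1-\zeta_t)$ is divisible by $\zeta-1$, and the quotient has bounded coefficients. Substituting the shift in $j$ for $\zeta$ shows that $y_j'=y''_{j+1}-y''_j$, where $y''_j$ is a bounded combination of $y'_j,\dots,y'_{j+D_0-1}$. All partial sums of $y'$ within the band are therefore at most $C\max|y_j'|$; the last $D_0$ terms are bounded directly. Abel summation now gives
$$|\langle y,x\rangle|\le C\max|\hat y_j|\max|\hat x_j|\le C\|y\|\,\ell^{-1/2}\|\Pi_bx\|,$$
with all maxima taken over the band. □

Choose $\mathcal A=\emptyset$ in Cases 1a and 1b, and $\mathcal A=\{\tau'+1\}$ in Case 2. In Case 3, let $\mathcal A$ consist of the grid points $\lfloor in/\ell^2\rfloor$ nearest to the true breaks.

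**Lemma B.3.** *Under $Q_n$, uniformly over admissible $\mathcal T$, over $\phi$ and over regular bands $1\le b\le K$,*
$$F_0(bw)-o_P(1)\le\frac{R_b}{2\ell a^{2q}}\le F_0\{(b+1)w\}+o_P(1),\tag{8}$$
$$\kappa\{(b+1)w\}-o_P(1)\le\frac{X_b}{2\ell a^{2q}}\le O_P(1).\tag{9}$$
*In Cases 1a and 1b, uniformly over $\mathcal T$,*
$$\{X_0/(na^{2q+1})\}^{1/2}\ge\beta^{1/2}-w^{q+1/2}-o_P(1).\tag{10}$$

*Proof.* We first check that $g$ differs from an element of $W+V$ by a vector whose energy in band $b$ is $o(\ell a^{2q})$.

- In Cases 1a and 1b, the bound (7) applied to $g$ gives energy $O(\delta^2/a)=O(a^{2q})$.
- In Case 2, $g$ equals, modulo $W$, a block of height $\pm\delta$ on $d$ points next to $\tau'$. The vector $e_{\tau'+1}=s_{\tau'}-s_{\tau'+1}$ lies in $W+V$. Subtracting $\pm\delta d\,e_{\tau'+1}$ leaves energy $O\{\ell a^{2q}(ad)^2\}$.
- In Case 3, $g$ equals $\delta\sum_{i\le B}\gamma_is_{\tau_i}$ modulo $W$. Moving each break by at most $2n/\ell^2$ leaves energy $O(\delta^2n/\ell^3)=O(a^{2q}/\ell)$.

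We have $E_b'=\mathcal B_b\ominus\Pi_b(W+V)$, and $\Pi_b(W+V)$ is contained in a space $Y$ as in Lemma B.2. Part (i) of that lemma and the law of large numbers for $\|\Pi_b\tilde\eta\|^2$ prove (8). The same bounds give
$$X_b^{1/2}=\|\Pi_{E_b}g\|+o_P\{(\ell a^{2q})^{1/2}\}.$$
The upper bound in (9) follows from the representations of $g$ above. The lower bound needs proof only in Cases 2 and 3.

In Case 2, $W$ is spanned by $s_{\tau'}$ and the space $W_0$ that corresponds to $\mathcal T=\emptyset$. By Lemma B.2(ii), the vectors $\Pi_be_{\tau'+1}$ and $\Pi_bs_{\tau'}$ are asymptotically orthogonal to $\Pi_bW_0$. The cosine of the angle between them is $O(a)$, because $\operatorname{Re}(1-e^{i\omega})^{-1}=1/2$. Hence
$$\|\Pi_{E_b}g\|^2\sim\delta^2d^2\,2\ell/N\sim2\ell a^{2q}.$$

In Case 3, the vectors $\Pi_bs_{\tau_i}$ have equal norms and are asymptotically orthogonal, by Lemma B.2(ii) with $\phi=1$. For some $\varepsilon>0$ depending only on $\gamma$, at least $B-k$ true breaks are at distance $\varepsilon N$ or more from $\mathcal D$. Let $y=\sum\gamma_i\Pi_bs_{\tau_i}$, summed over these breaks. The same lemma gives $\|y-\Pi_{E_b}y\|=o(\|y\|)$. Taking the inner product of $g$ with $\Pi_{E_b}y$, we obtain
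$$\|\Pi_{E_b}g\|^2\ge(1-o(1))\delta^2\|y\|^2\ge(1-o(1))\frac{2\ell\delta^2}{N\{a(b+1)w\}^2}.$$
This proves (9).

For (10), note that $\|\Pi_0\tilde\eta\|^2$ is stochastically smaller than $(aw)^{2q}\chi^2_{2\ell}$. It is thus at most $n(aw)^{2q+1}$ with probability tending to one. It remains to show that, along any sequence of admissible sets $\mathcal T$,
$$\liminf\|\Pi_{E_0}g\|^2/(n\delta^2)\ge1.\tag{11}$$

Pass to a subsequence on which $|\mathcal D|$ is constant and the points of $\mathcal D/N$ converge modulo one. At most $k$ of the limits lie in $(0,1)$. For a fixed real trigonometric polynomial $T$ with $T(x+1)=-T(x)$, put
$$T_n(x)=T(x)\prod_{t\in\mathcal D}\sin^2\{\pi(x-t/N)\},\qquad y_t=N\{T_n((t+1)/N)-T_n(t/N)\}.$$
Since $p=0$ and $T_n$ vanishes on $\mathcal D/N$, we have $y\in W^\perp$. Since $T_n$ has bounded degree, $y\in E_0$ for large $n$. Furthermore, $T_n$ converges with its derivatives to a limit $T_\infty$. The left side of (11) is therefore at least
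$$\Big(\int_0^1\gamma T_\infty'\Big)^2\Big/\int_0^1(T_\infty')^2 .$$

As $T$ varies, $T_\infty$ approximates in $C^1$ every smooth function supported away from $0$, $1$ and the limit points. The functions $T_\infty'$ are thus dense in the orthogonal complement of the step functions that jump only at those limit points. The projection of $\gamma$ on this complement has norm at least one, which proves (11). □

### B.4. Establishing Theorems 3.1–3.3

In view of Proposition 2.1 and Section B.2, it suffices to show that $\Psi\ge(J_*-o_P(1))na$.

Let $K=K_n\to\infty$ slowly, with $\ell$, $w$ and $\mathcal A$ as in Section B.3. By a diagonal argument we can arrange that
$$w\log K\to0,\qquad Kw\to\sup U,\qquad K\log\ell=o(\ell).$$
We can also arrange that, on events of probability tending to one, the $o_P(1)$ terms in Lemma B.3 are at most $1/K$ and the $O_P(1)$ term is at most $\ell^{1/2}$. The penalty in (2) is then $o(na)$.

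Take any data in these events and any sequence $(\mathcal T,\phi,f_1)$. We claim that
$$\liminf\frac1{na}\sum_{b<K}\max(\Lambda_b,0)\ge J_*.\tag{12}$$
It is enough to verify this along a further subsequence of any given subsequence.

Write
$$a^{-2q}f(au)=c_n\,G_n\{\xi_a(u)\}/H_n\{\xi_a(u)\},$$
where $c_n>0$ and $G_n,H_n$ are polynomials of degrees at most $r,p$ whose coefficient vectors have norm one. Along a subsequence, $G_n\to G\ne0$, $H_n\to H\ne0$ and $c_n\to c\in[0,\infty]$. Put $F=c\,(G\circ\xi)/(H\circ\xi)$. Thin the subsequence further so that the values of $w$ are summable.

Let $b=b_n(u)=\lfloor u/w\rfloor$. The irregular bands occupy a set of values $u$ of measure $O(w)$. By the Borel–Cantelli lemma, for almost every $u\in U$ we eventually have $1\le b<K$, with bands $b$ and $b+1$ both regular. Apart from finitely many such $u$, we also have $m_b/M_b\to1$ and $M_b/a^{2q}\to F(u)$. By (8) and (9),
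$$\frac{v_b}{a^{2q}}\to F_0(u),\qquad\frac{R_b}{2\ell a^{2q}}\to F_0(u),\qquad\liminf\frac{X_b}{2\ell a^{2q}}\ge\kappa(u),\qquad\frac{X_b}{\ell^2v_b}\to0 .$$
Since $n_b=2\ell-O(1)$, formula (1) gives
$$\liminf\frac{\Lambda_b}\ell\ge\psi\Big(\frac{F_0(u)}{F(u)}\Big)+\frac{\kappa(u)}{F(u)},$$
where the right side is $+\infty$ if $c$ is $0$ or $\infty$. Now apply Fatou's lemma to
$$\frac1{Na}\sum_{b=1}^{K-1}\max(\Lambda_b,0)=\frac1{2\pi}\int_w^{Kw}\frac{\max(\Lambda_{b_n(u)},0)}\ell\,du .$$
This proves (12) when $c\in\{0,\infty\}$. It also proves (12) in Cases 2 and 3, by the pointwise minimization in Section B.1.

In Cases 1a and 1b with $0<c<\infty$, the limit $F$ is a nonnegative polynomial in $\xi$ of degree at most $r$, and $M_0/a^{2q}\to F(0)$. By (10) and $w\log K\to0$,
$$\liminf\Lambda_0/(na)\ge\beta/\{2F(0)\},$$
with the value $+\infty$ if $F(0)=0$. The left side of (12) is thus at least $J(F)$, and $J(F)\ge J_*$ by Lemma A.1. This proves (12) and completes the proofs of the three theorems. □
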